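\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\av}[1]{\langle #1\rangle_T}
\newcommand{\Jp}{J_{\rm pv}}
\newcommand{\Jv}{J_{\rm var}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf High-dimensional Risk-constrained Linear Quadratic Regulator:\\ When the Predictive Variance Gives the True Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk-constrained Linear Quadratic Regulator (LQR) bounds the one-step predictive variance of the state penalty, a tractable surrogate for its actual variability. This paper gives conditions under which the surrogate is exact. We consider uniformly bounded, stabilizable and detectable systems of dimension $n$, driven by independent noise sources with finite fourth moments. Under Slater's condition and an explicit actuation condition, constraining the true long-run variance, over all history-dependent policies, changes the optimal cost of the surrogate problem by $o(n)$. With six moments, the gap is bounded independently of $n$. A policy attaining this bound modulates the affine gain by one scalar signal, whereas affine policies lose order $n$ under Gaussian noise and a uniformly active constraint. Then, if the mean state is delocalized, we extend the $o(n)$ equivalence to a broad class of risk measures that respect the convex order, and we find the optimal mean--CVaR trade-off up to $o(\sqrt n)$. Furthermore, for fleets of identical plants under mild structural assumptions, we remove the actuation condition. The limit of the variance-constrained problem is again a predictive-variance problem, with one extra term for each ``energy zero'' of the plant in the open unit disc. Finally, three examples are worked out.
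\end{abstract}

\section{Introduction}
The Linear Quadratic Regulator (LQR) minimizes an expected cost and does not limit how far the realized penalty strays from its mean. In a power network or a fleet of vehicles, this spread is often what the operator needs to control. A natural specification is a bound on the long-run variance, or on the Conditional Value at Risk (CVaR)~\cite{RU}, of the state penalty $x_t^\top Qx_t$. Thus, one would like to know the least cost at which any controller can meet such a bound.

These specifications destroy the linear-quadratic structure. The long-run variance is classical for finite Markov decision processes~\cite{FKL}. For linear systems, available methods use distributionally robust formulations~\cite{VP}, bounds or approximations of the value function~\cite{CL,SV}, or a search over linear gains~\cite{TL,TWG}. A different route was opened by Tsiamis et al.~\cite{T20}, who constrain the variance of the penalty \emph{conditioned on the previous step}. Zhao, You and Ba\c{s}ar~\cite{ZYB} solved the average-cost version of this problem by a stationary affine policy. The predictive variance has since been used in policy optimization~\cite{ZYB23}, output feedback~\cite{T21}, mean-field teams~\cite{RSA} and temporally coupled costs~\cite{Wei}. However, it measures only the last innovation of the penalty, and it can be much smaller than the true variance. These works take it as the definition of risk.

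This paper shows that, for large systems, the problem of~\cite{ZYB} determines the answer to the original question. Let $n$ be the dimension, so that cost and variance are typically of order $n$. We assume uniform bounds on the data, independent noise sources with four moments, and Slater's condition for the constrained problems. The subsystems may be heterogeneous and coupled.
\begin{itemize}
\item Under an actuation condition that we call \emph{authority}, the true and the predictive variance constraints have optimal costs within $o(n)$ of each other, and within $O(1)$ given six moments (Theorem~\ref{th:var}). The order of the gap is sharp for Gaussian and power-law noise, and nonlinear feedback is necessary in the Gaussian case (Theorem~\ref{th:sharp}).
\item If the mean state is also delocalized, the $o(n)$ equivalence holds for every continuous risk measure of the centered penalty that respects the convex order and is strictly increasing on Gaussian laws (Theorem~\ref{th:univ}). The predictive variance also gives the exact $\sqrt n$ term of the optimal mean--CVaR trade-off (Theorem~\ref{th:cvar}).
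\item For fleets of identical plants, we find the limit of the variance-constrained problem without authority (Theorem~\ref{th:fleet}). Here the plant must be controllable from the input and the noise together, and the input must affect the penalty and be able to cancel the noise mean.
\end{itemize}
There are two main difficulties. First, the predictable part of the penalty must be cancelled at bounded cost, although each correction perturbs all later penalties and the noise may have only four moments. Second, the lower bounds must cover policies that concentrate the state on a few noise sources, for which a central limit theorem can fail.

Our work draws on several earlier ideas. Cancelling the predictable part of a linear output is the minimum-variance control of \AA str\"om~\cite{As}, and Peterka~\cite{Pe} treated its nonminimum-phase case. Here the output is quadratic and the actuator is the feedback gain itself, so the relevant zeros are different ones. Steering a population by a broadcast scalar through a linearized model appears in demand dispatch~\cite{Meyn}. Our distributional lower bound is similar in spirit to H\'ajek's convolution theorem~\cite{Ha}. To our knowledge, the high-dimensional optimal values obtained below were not known.

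Section~\ref{sec:prob} formulates the problems. Section~\ref{sec:var} constructs the controller and treats the variance. Section~\ref{sec:gen} treats other risk measures, and Section~\ref{sec:fleet} treats fleets without authority. Section~\ref{sec:ex} gives examples.

\section{Problem Formulation}\label{sec:prob}
Consider the fully observed system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t=\bar w+D\xi_t,
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$, $x_0$ is deterministic and $(\xi_t)_{t\in\mathbb Z}$ is i.i.d. A \emph{policy} chooses $u_t$ as any measurable function of $x_0,\dots,x_t$ and of a random seed independent of the noise. Let $\E_t$ be the expectation given the seed and $(\xi_s)_{s<t}$. We write $|x|_Q^2=x^\top Qx$, and use $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_p$ for the operator, Frobenius and $L^p$ norms. Time averages are denoted by $\av{a_t}=\frac1T\sum_{t=0}^{T-1}\E a_t$.

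The state penalty is $c_t=|x_t|_Q^2$. The cost is $J=\limsup_TJ_T$, where $J_T=\av{c_t+|u_t|_R^2}$. Let $X_T$ be the penalty at an independent uniform time in $\{1,\dots,T\}$, and let $M_T=\E X_T$. The variance-constrained LQR is
\begin{equation}\label{eq:Jvar}
\Jv(\rho)=\inf\{J:\ \textstyle\limsup_T\Var X_T\le\rho\},
\end{equation}
where the infimum is over all policies and $\inf\emptyset=\infty$.

To state the surrogate, put $m_t=Ax_t+Bu_t+\bar w$, $H=D^\top QD$ and $W=DD^\top$. For centered $\xi_t$ with identity covariance,
\begin{equation}\label{eq:dec}
c_{t+1}=|m_t|_Q^2+\tr H+\Delta_t,\qquad \Delta_t=2m_t^\top QD\xi_t+\xi_t^\top H\xi_t-\tr H .
\end{equation}
Here $\E_t\Delta_t=0$ and $\E_t\Delta_t^2=r(m_t)$, where
\[
r(m)=4|m|^2_{QWQ}+4m^\top QM_3+\Var(\xi_t^\top H\xi_t),\qquad M_3=D\,\E[\xi_t\xi_t^\top H\xi_t].
\]
The average predictive variance is $V=\limsup_TV_T$ with $V_T=\av{r(m_t)}$. The problem of~\cite{ZYB} is
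\[
\Jp(\rho)=\inf\{J:\ V\le\rho\}.
\]
By the law of total variance,
\begin{equation}\label{eq:total}
\Var X_T=V_T+S_T,\qquad S_T=\av{(\E_tc_{t+1}-M_T)^2}.
\end{equation}
Hence $\Jp(\rho)\le\Jv(\rho)$. Under an affine policy, $S_T$ is typically of the same order as $V_T$.

We use the standard assumptions with a constant $\kappa\ge1$ that does not depend on $n$.

\begin{assum}\label{as:1}
(a) $Q\succeq0$, $R\succ0$, $n_u\le\kappa n$ and $|\bar w|^2\le\kappa n$. The norms of $A,B,D,Q,R,R^{-1}$ are at most $\kappa$. There are $K_0,L_0$ of norm at most $\kappa$ such that $\|(A-BK_0)^k\|$ and $\|(A-L_0Q^{1/2})^k\|$ are at most $\kappa e^{-k/\kappa}$ for all $k\ge0$.

(b) $\xi_t$ is a stack of at most $\kappa n$ independent blocks $\xi_t^i$. Their laws belong to a fixed finite list of laws with zero mean, identity covariance and finite fourth moment.
\end{assum}

\begin{assum}[Slater]\label{as:2}
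Some policy has $J\le\kappa n$ and $V\le\rho-n/\kappa$.
\end{assum}

The blocks may be skewed and heavy-tailed. Their tails enter through
\[
\eps_n=1+\max_i\E\big[|\xi_t^i|^4\min(|\xi^i_t|^2,n)\big].
\]
By dominated convergence $\eps_n=o(n)$, and $\eps_n=O(1)$ if the sixth moments are finite.

Below, $C$ is a positive constant that may change from line to line. It depends only on $\kappa$, the list of laws, and the constant $\delta$ in \eqref{eq:auth}. Asymptotic statements refer to any sequence of systems that share these data and have $n\to\infty$. In contrast, $o_T(1)$ vanishes as $T\to\infty$ for a fixed system and policy. A \emph{fleet} consists of $N$ decoupled copies of a fixed stabilizable and detectable plant, with independent noises and summed costs, controlled jointly. It satisfies Assumption~\ref{as:1} with $\kappa$ independent of $N$.

\section{A Near-optimal Controller for the Variance-constrained LQR}\label{sec:var}
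In this section, we first put the duality results of~\cite{ZYB} in a dimension-free form. Then, we add a nonlinear correction that removes almost all of $S_T$, and we bound the resulting optimality gap from both sides.

\subsection{The Affine Policies}
Let $\Lambda=2\kappa^2$ and $\theta=(\lambda,\mu)\in[0,\Lambda]^2$. Let $P$ be the stabilizing solution of the Riccati equation with weights $Q_\theta=(1+\mu)Q+4\lambda QWQ$ and $R$. Define
\begin{gather*}
\tilde R=R+B^\top PB,\qquad K=\tilde R^{-1}B^\top PA,\qquad F=A-BK,\\
h=(I-F^\top)^{-1}(F^\top P\bar w+2\lambda QM_3),\qquad l=-\tilde R^{-1}B^\top(P\bar w+h).
\end{gather*}
The policy $\pi_\theta$ is $u_t=-Kx_t+l$. It depends continuously on $\theta$. We mark its stationary quantities by $\circ$, so that
\[
x_t^\circ=\bar x+y_t,\qquad m_t^\circ=\bar x+Fy_t,\qquad y_t=\sum_{k\ge0}F^kD\xi_{t-1-k},\qquad \bar x=(I-F)^{-1}(Bl+\bar w).
\]
Its cost, predictive variance and mean penalty are $J^\circ$, $V^\circ$ and $M^\circ$, and $\Sigma=\E y_ty_t^\top$.

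\begin{lemma}\label{lem:aff}
Under Assumption~\ref{as:1}, $\|P\|+\|K\|\le C$, $\|F^k\|\le Ce^{-k/C}$ and $|l|^2+|\bar x|^2\le Cn$. Every policy with $J<\infty$ has $\av{|m_t|^2}\le C(J+n)$ for all large $T$. For such a policy, put $v_t=u_t+Kx_t-l$, $\mathcal E_T=\av{|v_t|^2_{\tilde R}}$ and $d_T^2=\av{|m_t-m_t^\circ|^2}$. Then, along an unbounded set of horizons,
\begin{gather}
J_T+\lambda V_T+\mu M_T=J^\circ+\lambda V^\circ+\mu M^\circ+\mathcal E_T+o_T(1),\label{eq:lag}\\
\lambda\av{(\Delta_t-\Delta_t^\circ)^2}\le\mathcal E_T+o_T(1),\qquad d_T^2\le C\mathcal E_T+o_T(1).\label{eq:exc}
\end{gather}
\end{lemma}

\begin{proof}
Writing $A=(A-L_0Q^{1/2})+L_0Q^{1/2}$ in \eqref{eq:sys} gives
\begin{equation}\label{eq:det}
\sum_{t\le T}|x_t|^2\le C|x_0|^2+C\sum_{t<T}(c_t+|u_t|^2+|w_t|^2).
\end{equation}
This bounds $\av{|m_t|^2}$. It also shows that $\E|x_T|^2$ is bounded along an unbounded set of horizons, which we now fix.

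Comparison with the gain $K_0$ gives $\|P\|\le C$, and thus $\|K\|\le C$. Applying \eqref{eq:det} to $x_t=F^tx$ with $u_t=-Kx_t$ and no noise gives $\sum_t|F^tx|^2\le C(|x|^2+|x|_P^2)\le C|x|^2$. Thus $\sum_t|F^tx|^2$ is a Lyapunov function lying between $|x|^2$ and $C|x|^2$, and the decay of $F^k$ follows. By independence, the $i$th block of $\E[\xi\xi^\top H\xi]$ is $\E[\xi^i\xi^{i\top}H_{ii}\xi^i]$. Hence $|M_3|^2\le Cn$, which bounds $h$, $l$ and $\bar x$.

The difference $\E r(x_{t+1})-\E r(m_t)$ is a constant. Hence, up to a constant and $o_T(1)$, the left side of \eqref{eq:lag} is the average of $|x_t|^2_{Q_\theta}+4\lambda x_t^\top QM_3+|u_t|_R^2$. The optimality equation for this cost has the relative value function $|x|_P^2+2h^\top x$, as in~\cite{ZYB}. Completing the square in $u_t$ and telescoping gives \eqref{eq:lag}.

Finally, $e_t=x_t-x_t^\circ$ obeys $e_{t+1}=Fe_t+Bv_t=m_t-m_t^\circ$, which gives the bound on $d_T$. By the Riccati equation,
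\[
|v_t|^2_{\tilde R}=|e_t|^2_{Q_\theta}+|v_t-Ke_t|_R^2+|e_{t+1}|_P^2-|e_t|_P^2 .
\]
Sum over $t<T$, and use $P\succeq Q_\theta\succeq4\lambda QWQ$ and $\E_t(\Delta_t-\Delta_t^\circ)^2=4|e_{t+1}|^2_{QWQ}$. This gives the first bound in \eqref{eq:exc}.
\end{proof}

Under Assumption~\ref{as:2}, \eqref{eq:lag} shows that $\pi_{(\Lambda,0)}$ has $V^\circ\le\rho-n/(2\kappa)$. For $\rho'\in[\rho-n/(2\kappa),\rho]$, let $\lambda(\rho')$ be the least $\lambda\ge0$ for which $\pi_{(\lambda,0)}$ has $V^\circ\le\rho'$. By continuity, $\lambda(\rho')(V^\circ-\rho')=0$. Then \eqref{eq:lag} shows that this policy attains $\Jp(\rho')$, which is the main result of~\cite{ZYB}, and that
\begin{equation}\label{eq:lip}
\Jp(\rho')\le\Jp(\rho)+\Lambda(\rho-\rho').
\end{equation}

\subsection{The Authority Condition}
Let $\Gamma_j=B^\top(F^j)^\top QF^{j+1}$ and $\Gamma(z)=\sum_{j\ge0}\Gamma_jz^j$. Adding $Gy_t$ to the input at one time $t$ changes $\E c_{t+1+j}$ by $2\tr(G\Sigma\Gamma_j^\top)$, to first order in $G$. Thus $\Gamma$ is the transfer function from the gain to the mean penalty. We say that $\pi_\theta$ \emph{has authority} if, for a constant $\delta>0$ independent of $n$,
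\begin{equation}\label{eq:auth}
\|\Gamma(z)\Sigma^{1/2}\|_{\rm F}^2\ge\delta n\qquad\text{for all complex }|z|\le1 .
\end{equation}
We call $z\in\mathbb C$ an \emph{energy zero} of a plant if some complex symmetric $Y$ satisfies
\begin{equation}\label{eq:zero}
Y=Q+zA^\top YA,\qquad B^\top Y[A\ \ B]=0 .
\end{equation}
The next lemma verifies \eqref{eq:auth} from open-loop data. Its first part allows arbitrary coupling.

\begin{lemma}\label{lem:suff}
Under Assumption~\ref{as:1}, all $\pi_\theta$, $\theta\in[0,\Lambda]^2$, have authority with a common $\delta$ in each of the following cases.

(a) The matrices $A,Q,W,B^\top B$ have inverses of norm at most $\kappa$, and $n_u\ge(\frac12+\frac1\kappa)n$.

(b) The system is a fleet whose plant has $A$ invertible, $\ran B\subseteq\ran D$, $(A,D)$ controllable, and no energy zero with $|z|\le1$.
\end{lemma}

\begin{proof}
We have $\Gamma(z)=B^\top YF$, where $Y=\sum_jz^j(F^j)^\top QF^j$ solves $Y=Q+zF^\top YF$. Also $A=(I+BR^{-1}B^\top P)F$, so $F$ has a bounded inverse. Constants in this proof do not involve $\delta$.

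(a) Let $\Pi$ be the orthogonal projection onto $\ran B$. Since $\Sigma\succeq W$, we have $\|\Pi Y\|_{\rm F}\le C\|\Gamma(z)\Sigma^{1/2}\|_{\rm F}$. The space $\{x\in\ran B:Fx\in\ran B\}$ has dimension at least $2n_u-n\ge2n/\kappa$. Let the columns of $U$ be an orthonormal basis of it. Then $U^\top Q=U^\top\Pi Y-z(FU)^\top\Pi YF$, so $\sqrt n/C\le\|U^\top Q\|_{\rm F}\le C\|\Pi Y\|_{\rm F}$.

(b) For one plant, $(F,D)$ is controllable, so $\Sigma\succ0$. If $\Gamma(z)\Sigma^{1/2}=0$, then $B^\top Y=0$ and $F^\top YF=A^\top YA$, so $z$ is an energy zero. By compactness in $(\theta,z)$, the single-plant value of $\|\Gamma(z)\Sigma^{1/2}\|_{\rm F}^2$ has a positive minimum. The fleet value is $N$ times the single-plant value.
\end{proof}

Authority yields a stable inverse whose gain does not depend on $n$. Put $\gamma_{ij}=\tr(\Gamma_i\Sigma\Gamma_j^\top)/n$ and $\gamma_i(z)=\sum_j\gamma_{ij}z^j$.

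\begin{lemma}\label{lem:filt}
Under Assumption~\ref{as:1} and \eqref{eq:auth}, there are $L\le C$ and real rational filters $g_i(z)=\sum_{k\ge0}g_{ik}z^k$, $0\le i\le L$, such that $\sum_{i}g_i\gamma_i=1$ and $\sum_{i,k}|g_{ik}|\le C$.
\end{lemma}

\begin{proof}
We have $|\gamma_{ij}|\le Ce^{-(i+j)/C}$ and $\sum_{i\ge0}\bar z^i\gamma_i(z)=\|\Gamma(z)\Sigma^{1/2}\|_{\rm F}^2/n\ge\delta$. Hence, for a constant $L$, $\sum_{i\le L}|\gamma_i(z)|\ge\delta/2$ on the closed unit disc. The real $(L+1)$-tuples of power series obeying this inequality and the coefficient bound form a compact set in $\ell^1$, which does not depend on $n$.

The maximal ideals of the algebra of absolutely summable power series are given by the points of the closed disc~\cite[Ch.~18]{Ru}. Thus every tuple in the set satisfies a B\'ezout identity in $\ell^1$. Taking real parts of the coefficients and truncating gives real polynomials $\tilde g_i$ with $\|1-\sum_i\tilde g_i\gamma_i\|_{\ell^1}<1/2$. The same polynomials work in a neighborhood of the tuple, so finitely many choices cover the set. Take $g_i=\tilde g_i/\sum_k\tilde g_k\gamma_k$. By the Neumann series, $\|g_i\|_{\ell^1}\le2\|\tilde g_i\|_{\ell^1}\le C$.
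\end{proof}

\subsection{Gain Modulation}
The controller recovers past noises from the states, so it can run $y_{t+1}=Fy_t+w_t-\bar w$ and form $m_t^\circ=\bar x+Fy_t$. The \emph{modulated version} of $\pi_\theta$ is
\begin{equation}\label{eq:pol}
\begin{gathered}
p_t=|m_t^\circ|_Q^2-|\bar x|_Q^2-\tr(QF\Sigma F^\top),\qquad s_t=\max(-n,\min(p_t,n)),\\
u_t=-Kx_t+l+v_t,\qquad v_t=-\frac1{2n}\sum_{i=0}^L\Big(\sum_{k\ge0}g_{ik}s_{t-k}\Big)\Gamma_iy_t .
\end{gathered}
\end{equation}
The scalar $p_t$ is the predictable fluctuation of the next penalty under $\pi_\theta$. It is of order $\sqrt n$, so the gain moves by order $n^{-1/2}$.

Started from rest, \eqref{eq:pol} is a deterministic, time-invariant and finite-dimensional controller. Its states and inputs differ from their stationary versions by terms that vanish in $L^4$ as $t\to\infty$. Indeed, $F$ is stable, the filters are summable, and $s_t$ is a bounded continuous function of $y_t\in L^4$. We therefore compute with the stationary version
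\[
x_t=x_t^\circ+e_t,\qquad m_t=m_t^\circ+e_{t+1},\qquad e_{t+1}=\sum_{j\ge0}F^jBv_{t-j}.
\]

The error terms are products of quadratic forms, whose squares would need eight moments without the clipping. The next lemma handles them with four. Let $\xi$ be any finite or countable stack of independent blocks from the list, and consider
\begin{equation}\label{eq:form}
f=\alpha^\top\xi+\xi^\top G\xi-\tr G,\qquad G=G^\top\text{ of finite rank}.
\end{equation}
Call $f$ a \emph{standard form} if $\|G\|\le C$ and $|\alpha|^2+\|G\|_{\rm F}^2\le Cn$. Call $a+U\xi$ a \emph{standard vector} if it has at most $Cn$ entries, $|a|^2\le Cn$ and $\|U\|\le C$. The inner product of two standard vectors is a constant of size $O(n)$ plus a standard form. By Lemma~\ref{lem:aff}, $y_t,x_t^\circ,m_t^\circ,u_t^\circ$ are standard vectors, and $p_t$ is a standard form.

\begin{lemma}\label{lem:mom}
Every $f$ in \eqref{eq:form} has $\E f^2\le C(|\alpha|^2+\|G\|_{\rm F}^2)$. A standard form has $\E\Phi(f)\le C\eps_n$, where $\Phi(f)=\min(f^4/n^2,f^2)$.
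\end{lemma}

\begin{proof}
By Fatou's lemma, we may assume that there are finitely many blocks. Write
\begin{equation}\label{eq:mart}
f=\sum_i\big[(\alpha^i+\phi^i)^\top\xi^i+q_i\big],\qquad \phi^i=2\sum_{j<i}G_{ij}\xi^j,\qquad q_i=\xi^{i\top}G_{ii}\xi^i-\tr G_{ii}.
\end{equation}
By the Burkholder and Minkowski inequalities~\cite{HH}, martingale differences satisfy $\|\sum_iZ_i\|_4^2\le C\sum_i\|Z_i\|_4^2$. Applying this twice gives $\|\phi^i\|_4^2\le C\sum_j\|G_{ij}\|_{\rm F}^2$ and then $\|f-\sum_iq_i\|_4^2\le C(|\alpha|^2+\|G\|_{\rm F}^2)$. Also $\E(\sum_iq_i)^2\le C\|G\|_{\rm F}^2$. This proves the first claim.

Let $q_i'$ and $q_i''$ be the centered versions of $\xi^{i\top}G_{ii}\xi^i$ multiplied by the indicators of $|\xi^i|^2\le n$ and $|\xi^i|^2>n$, respectively. For a standard form, independence gives
\begin{align*}
\E\Big(\sum_iq_i'\Big)^4&\le Cn^2+Cn\max_i\E\big[|\xi^i|^8;\,|\xi^i|^2\le n\big]\le Cn^2\eps_n,\\
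\E\Big(\sum_iq_i''\Big)^2&\le Cn\max_i\E\big[|\xi^i|^4;\,|\xi^i|^2>n\big]\le C\eps_n .
\end{align*}
The second claim follows from $\Phi(a+b)\le16(\Phi(a)+\Phi(b))$.
\end{proof}

\begin{theo}\label{th:mod}
Let Assumption~\ref{as:1} hold and let $\pi_\theta$ have authority. In steady state, its modulated version satisfies
\[
|J-J^\circ|+|V-V^\circ|+|\E c_t-M^\circ|\le C,\qquad \Var c_t\le V^\circ+C\eps_n,\qquad \E(c_{t+1}-M^\circ-\Delta_t^\circ)^2\le C\eps_n .
\]
\end{theo}

\begin{proof}
Let $s=s_k$ and $p=p_k$ for any $k$, and let $f$ be any standard form. Pointwise, $|p-s|\le p^2/n$, $(p-s)^2\le\Phi(p)$ and $s^2f^2/n^2\le\Phi(\max(|p|,|f|))$. Since $\E p=0$, Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:s}
|\E s|\le C,\qquad \E s^2+\E|sf|\le Cn,\qquad \E(p-s)^2\le C\eps_n,\qquad \E s^4+\E s^2f^2\le Cn^2\eps_n .
\end{equation}

(a) \emph{Size of the correction.} Write $|y_t|^2=O(n)+f$. From $|s|\le n$ and \eqref{eq:s}, we get $\E s^2|y_t|^2\le Cn^2$ and $\E s^4|y_t|^4\le Cn^4\eps_n$. By Minkowski's inequality,
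\[
\E|v_t|^2+\E|e_t|^2\le C,\qquad \E|e_t|^4\le C\eps_n .
\]

(b) \emph{Averages.} For a standard vector $a$, we have $a^\top\Gamma_iy_t=O(n)+f$. Thus $|\E[s\,a^\top\Gamma_iy_t]|\le Cn$ by \eqref{eq:s}. Summing over the filters and the powers of $F$ shows that $\E a^\top v_t$ and $\E a^\top e_t$ are $O(1)$ for standard vectors of matching size. Now $u_t=u_t^\circ+v_t-Ke_t$. Hence each of $J-J^\circ$, $V-V^\circ$ and $\E c_t-M^\circ$ is a sum of such cross terms and of terms bounded by $C\E(|e_t|^2+|v_t|^2)$. This proves the first claim.

(c) \emph{Cancellation.} Since $\E_{t-j}m_t^\circ=\bar x+F^{j+1}y_{t-j}$,
\[
(m_t^\circ)^\top QF^jB\,\Gamma_iy_{t-j}=n\gamma_{ij}+e^{-j/C}f_{ijt},
\]
where the $f_{ijt}$ are standard forms with a common constant. Therefore
\[
2(m_t^\circ)^\top Qe_{t+1}=-\sum_{i,j,k}g_{ik}\gamma_{ij}s_{t-j-k}-\frac1n\sum_{i,j,k}g_{ik}e^{-j/C}s_{t-j-k}f_{ijt}.
\]
The first sum equals $s_t$ by Lemma~\ref{lem:filt}. The last term has $L^2$ norm at most $C\sqrt{\eps_n}$ by \eqref{eq:s}. Thus
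\[
\big\||m_t|_Q^2-\E|m_t^\circ|_Q^2\big\|_2\le\|p_t-s_t\|_2+C\sqrt{\eps_n}+\big\||e_{t+1}|_Q^2\big\|_2\le C\sqrt{\eps_n}.
\]
The second claim now follows from \eqref{eq:total} and (b). The third follows from \eqref{eq:dec} and $\E(\Delta_t-\Delta_t^\circ)^2\le C\E|e_{t+1}|^2\le C$.
\end{proof}

\subsection{The Optimality Gap}
\begin{theo}\label{th:var}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\pi_{(\lambda,0)}$ have authority, with a common $\delta$, for all $\lambda\in[0,\Lambda]$. Then, for $n\ge C$,
\[
\Jp(\rho)\le\Jv(\rho)\le\Jp(\rho)+C\eps_n .
\]
In particular, the gap is $o(n)$, and it is bounded independently of $n$ if the noise has six moments.
\end{theo}

\begin{proof}
The lower bound is \eqref{eq:total}. Let $C_1$ be the constant of Theorem~\ref{th:mod}, and put $\rho'=\rho-C_1\eps_n$. For large $n$, $\rho'\ge\rho-n/(2\kappa)$. The modulated version of $\pi_{(\lambda(\rho'),0)}$ is feasible for \eqref{eq:Jvar} and costs at most $\Jp(\rho')+C$. Now apply \eqref{eq:lip}.
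\end{proof}

We next show that the order of the gap cannot be improved in general and that nonlinearity is needed. A policy is called affine if each $u_t$ is a deterministic affine function of $x_0,\dots,x_t$. This allows memory and time variation.

\begin{theo}\label{th:sharp}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\lambda(\rho)\ge1/\kappa$.

(a) Suppose that the noise is Gaussian and $\pi_{(\lambda(\rho),0)}$ has authority. Then $\Jv(\rho)\ge\Jp(\rho)+1/C$, and every affine policy feasible for \eqref{eq:Jvar} has $J\ge\Jp(\rho)+n/C$.

(b) Consider a fleet whose plant has scalar $\xi$ and $Q^{1/2}AD\notin\ran(Q^{1/2}B)$. Suppose that $\mathbb P(|\xi|>a)\asymp a^{-\beta}$ as $a\to\infty$, with $4<\beta<6$. Then $\eps_n\asymp n^{3-\beta/2}$, and $\Jv(\rho)\ge\Jp(\rho)+\eps_n/C$ for large $n$, where $C$ may depend on the plant.
\end{theo}

\begin{proof}
Take a feasible policy with $\omega=J-\Jp(\rho)\le n$, since otherwise there is nothing to prove. Let $\theta=(\lambda(\rho),0)$, so that $V^\circ=\rho$. Inserting $V_T\le\rho-S_T+o_T(1)$ in \eqref{eq:lag} and using \eqref{eq:exc} gives
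\begin{equation}\label{eq:gap}
S_T+d_T^2\le C\omega+o_T(1).
\end{equation}

(a) A Gaussian vector $m$ with covariance $\Omega$ has $\Var|m|_Q^2\ge2\tr[(Q\Omega)^2]\ge2(\tr Q\Omega)^2/n$. The covariance $\Omega^\circ=F\Sigma F^\top$ of $m_t^\circ$ has $\tr Q\Omega^\circ\ge n/C$, by \eqref{eq:auth} at $z=0$. The $L^1$ and $L^2$ norms of Gaussian polynomials of degree two are equivalent, with a universal constant. Hence $\E\big||m_t^\circ|_Q^2-b\big|\ge\sqrt n/C$ for every $b$. With $b=M_T-\tr H$, the triangle inequality gives
\[
\sqrt n/C\le\sqrt{S_T}+C\sqrt n\,d_T+Cd_T^2 .
\]
By \eqref{eq:gap}, $\omega\ge1/C$.

Under an affine policy, $m_t$ is Gaussian with some covariance $\Omega_t$, so $S_T\ge2\av{\tr Q\Omega_t}^2/n$. The triangle inequality for the centered vectors gives
\[
\sqrt n/C\le(\tr Q\Omega^\circ)^{1/2}\le\av{\tr Q\Omega_t}^{1/2}+Cd_T\le(nS_T)^{1/4}+Cd_T .
\]
By \eqref{eq:gap}, $\omega\ge n/C$.

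(b) Here the matrices refer to one plant. Let $\Pi$ project onto the orthogonal complement of $\ran(Q^{1/2}B)$, and put $a=\Pi Q^{1/2}AD\ne0$. For plant $i$ and $t\ge1$,
\[
|m_t^i|_Q^2\ge|a\xi^i_{t-1}+b_t^i|^2\ge\tfrac12|a|^2(\xi_{t-1}^i)^2-|b_t^i|^2,\qquad b_t^i=\Pi Q^{1/2}(Am^i_{t-1}+\bar w),
\]
where $b^i_t$ is independent of $\xi_{t-1}^i$. By Lemma~\ref{lem:aff}, for large $T$ we have $M_T\le C_2n$, and the average number of indices $i$ with $|b_t^i|^2>n$ is at most $C$. The function $x\mapsto(x-C_2n)_+^2$ is superadditive on $[0,\infty)$. Hence, for large $n$,
\[
S_T+o_T(1)\ge(N-C)\,\E\big(\tfrac12|a|^2\xi^2-n-C_2n\big)_+^2\ge n^{3-\beta/2}/C .
\]
Integrating the tail gives $\eps_n\asymp n^{3-\beta/2}$, and \eqref{eq:gap} completes the proof.
\end{proof}

\section{General Risk Measures}\label{sec:gen}
In this section, we show that the modulated policy produces an asymptotically best \emph{law} of the penalty. Let $Z$ be an independent standard normal variable, let $\mathcal W_p$ be the Wasserstein distance, and put $\tilde X_T=(X_T-M_T)/\sqrt n$. We call a family of policies $\pi_\theta$ \emph{delocalized} if, uniformly over the family, the blocks of $D^\top Q\bar x$ satisfy
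\[
\max_i|(D^\top Q\bar x)^i|\le\omega_n=o(\sqrt n).
\]
This holds for every fleet. It also holds whenever $\bar w=M_3=0$, since then $\bar x=0$.

\subsection{A Gaussian Lower Bound for Every Policy}
We need a central limit theorem for linear-quadratic forms. Results of this type are known~\cite{KP}, and we include a proof under our moment assumption.

\begin{lemma}\label{lem:clt}
Fix $b>0$ and $\tau_n=o(\sqrt n)$. Uniformly over forms \eqref{eq:form} with at most $\kappa n$ blocks, $\|G\|\le C$, $|\alpha|^2\le bn$ and $\max_i|\alpha^i|\le\tau_n$, we have $\mathcal W_2(f/\sqrt n,\ \|f\|_2Z/\sqrt n)\to0$.
\end{lemma}

\begin{proof}
It suffices to treat sequences along which $\E f^2/n$ converges. The conditional variances of the martingale differences in \eqref{eq:mart} sum to $|\alpha+\alpha'+\phi|^2$ plus a constant, where $\alpha'$ has the bounded blocks $\E[\xi^iq_i]$. By dyadic splitting, the strictly lower block-triangular part of $G$ is a sum of $O(\log n)$ matrices, each made of submatrices of $G$ on disjoint rows and columns. Its norm is thus $O(\log n)$, and $(\alpha+\alpha'+\phi)/\log n$ is a standard vector. By Lemma~\ref{lem:mom}, the sum of the conditional variances has variance $O(n\log^4n)=o(n^2)$.

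Moreover, $\sum_i\E(\alpha^{i\top}\xi^i)^4\le Cb\tau_n^2n=o(n^2)$ and $\sum_i\E(\phi^{i\top}\xi^i)^4\le Cn$, and the $q_i^2$ are uniformly integrable. So each of the three arrays satisfies Lindeberg's condition at scale $\sqrt n$, and so does their sum. The martingale central limit theorem~\cite[Cor.~3.1]{HH} gives weak convergence. The second moments agree, so the convergence holds in $\mathcal W_2$.
\end{proof}

The coefficient of $\xi_t$ in $\Delta_t^\circ$ is $\alpha_t^\circ=2D^\top Q\bar x+\tilde\alpha_t$, where $\tilde\alpha_t=2D^\top QFy_t$. Burkholder's inequality and Lemma~\ref{lem:mom} give
\begin{equation}\label{eq:al}
\E|\tilde\alpha_t^i|^4\le C,\qquad \E|r(m_t^\circ)-V^\circ|\le C\sqrt n .
\end{equation}
Let $\pi_\theta$ be delocalized. With probability tending to one, $|\alpha_t^\circ|^2\le Cn$ and $\max_i|\alpha_t^{\circ i}|\le2\omega_n+n^{1/3}$. Apply Lemma~\ref{lem:clt} conditionally on the past. By \eqref{eq:al} and $\E(\Delta_t^\circ)^2=V^\circ$, the law of $\Delta_t^\circ/\sqrt n$ is within $o(1)$ of that of $\sqrt{V^\circ/n}\,Z$ in $\mathcal W_2$. If $\pi_\theta$ also has authority, Theorem~\ref{th:mod} shows that its modulated version satisfies
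\begin{equation}\label{eq:gauss}
\lim_{T\to\infty}\mathcal W_2\big(\tilde X_T,\sqrt{V^\circ/n}\,Z\big)=o(1).
\end{equation}

For an arbitrary policy, we first average out the noise sources that it exposes too strongly.

\begin{lemma}\label{lem:conv}
Let Assumption~\ref{as:1} hold and let $\pi_\theta$ be delocalized. For every policy with $J\le Cn$ and all large $T$, there is $\bar\sigma\ge0$ such that
\begin{align}
\E(\tilde X_T-a)_+&\ge\E(\bar\sigma Z-a)_+-o(1)\quad\text{for all }a\in\mathbb R,\label{eq:call}\\
\av{\Delta_t\Delta_t^\circ}&\le\bar\sigma\sqrt{nV^\circ}+o(n).\label{eq:cov}
\end{align}
The error terms do not depend on the policy, $T$ or $a$.
\end{lemma}

\begin{proof}
Choose $\tau_n=o(\sqrt n)$ with $(1+\omega_n)/\tau_n\to0$. Put $\alpha_t=2D^\top Qm_t$, so that $\av{|\alpha_t|^2}\le Cn$ by Lemma~\ref{lem:aff}. Let $I_t=\{i:|\alpha_t^i|\le\tau_n\}$. Let $\E_t'$ condition on the past, as $\E_t$ does, and also on $\xi_t^i$ for $i\in I_t$. Then $\E_t'\Delta_t$ is the form $\Delta_t$ restricted to the blocks in $I_t$. Define
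\[
\sigma_t=\big(\E_t[(\E'_t\Delta_t)^2]/n\big)^{1/2},\qquad\bar\sigma=\av{\sigma_t}.
\]

Consider the $\mathcal W_1$ distance between the conditional laws of $\E_t'\Delta_t/\sqrt n$ and $\sigma_tZ$. For fixed $b\ge1$, it is $o(1)$ on $\{|\alpha_t|^2\le bn\}$ by Lemma~\ref{lem:clt}. Elsewhere it is at most $2\sigma_t\le C|\alpha_t|^2/(n\sqrt b)$. Its average is therefore at most $o(1)+C/\sqrt b$ for every $b$, and hence is $o(1)$.

Let $b_t=(\E_tc_{t+1}-M_T)/\sqrt n$, so that $\av{b_t}=0$. Using Jensen's inequality first for $\E_t'$ and then conditionally on $Z$,
\[
\E(\tilde X_T-a)_+\ge\av{(b_t+\E_t'\Delta_t/\sqrt n-a)_+}\ge\av{(b_t+\sigma_tZ-a)_+}-o(1)\ge\E(\bar\sigma Z-a)_+-o(1).
\]

To prove \eqref{eq:cov}, write
\[
\E_t[\Delta_t\Delta_t^\circ]=\E_t[(\E_t'\Delta_t)\Delta_t^\circ]+\E_t[\Delta_t(\Delta_t^\circ-\E_t'\Delta_t^\circ)].
\]
The first term is at most $\sigma_t\sqrt{n\,r(m_t^\circ)}$. Since $\av{\sigma_t^2}\le C$, \eqref{eq:al} bounds its average by $\bar\sigma\sqrt{nV^\circ}+Cn^{3/4}$. For the second term, let $k_t\le|\alpha_t|^2/\tau_n^2$ be the number of blocks outside $I_t$. By Lemma~\ref{lem:mom},
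\[
\E_t(\Delta_t^\circ-\E_t'\Delta_t^\circ)^2\le Ck_t+C\sum_{i\notin I_t}|\alpha_t^{\circ i}|^2\le Ck_t(1+\omega_n^2)+C\Big(k_t\sum_i|\tilde\alpha_t^i|^4\Big)^{1/2}.
\]
The average of the right side is at most $Cn(1+\omega_n^2)/\tau_n^2+Cn/\tau_n=o(n)$. Since $\av{\Delta_t^2}\le Cn$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Reduction to the Predictive Variance}
For centered integrable variables, write $X\preceq X'$ if $\E(X-a)_+\le\E(X'-a)_+$ for all $a$. This is the convex order, the usual meaning of ``$X'$ is riskier than $X$''~\cite{RS}. Call a functional $\mathcal R$ of centered integrable laws, with values in $(-\infty,\infty]$, \emph{admissible} if
\begin{itemize}
\item it is nondecreasing for $\preceq$;
\item it is finite and $\mathcal W_2$-continuous on laws with finite variance;
\item $\sigma\mapsto\mathcal R(\sigma Z)$ is strictly increasing for $\sigma\ge0$.
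\end{itemize}
Examples are the variance, the semivariance, the mean absolute deviation and
\[
\CVaR_\eta(X)=\min_a\{a+\E(X-a)_+/\eta\},\qquad 0<\eta<1 .
\]

\begin{theo}\label{th:univ}
Fix $\sigma>0$. Let the hypotheses of Theorem~\ref{th:var} hold with $\rho=\sigma^2n$, and let the policies $\pi_{(\lambda,0)}$, $\lambda\in[0,\Lambda]$, be delocalized. Then, for every admissible $\mathcal R$,
\[
\inf\{J:\ \textstyle\limsup_T\mathcal R(\tilde X_T)\le\mathcal R(\sigma Z)\}=\Jp(\sigma^2n)+o(n).
\]
\end{theo}

\begin{proof}
For the upper bound, fix $\sigma_1<\sigma$ close to $\sigma$, and modulate the optimal policy for the tolerance $\sigma_1^2n$. By \eqref{eq:gauss} and continuity, its long-run risk is at most $\mathcal R(\sigma_1Z)+o(1)$, so it is feasible for large $n$. By Theorem~\ref{th:mod} and \eqref{eq:lip}, it costs at most $\Jp(\rho)+\Lambda(\sigma^2-\sigma_1^2)n+C$. Let $\sigma_1\uparrow\sigma$.

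For the lower bound, let $\lambda=\lambda(\rho)$ and $\theta=(\lambda,0)$. If $\lambda=0$, then $\Jp(\rho)$ is the unconstrained optimum. Thus it suffices to consider a sequence of systems with $V^\circ=\sigma^2n$ and feasible policies with $J\le\Jp(\rho)\le\kappa n$. Choose $T=T(n)$ among the horizons of Lemma~\ref{lem:aff}, so large that Lemma~\ref{lem:conv} applies and that the $o_T(1)$ terms, $J_T-J$ and $\mathcal R(\tilde X_T)-\mathcal R(\sigma Z)$ are all at most $1/n$.

We claim that $\limsup_n\bar\sigma\le\sigma$. Otherwise $\bar\sigma\ge\sigma_2>\sigma$ along a subsequence. Let $Z_k$ be $\sigma_2Z$ clipped to $[-k,k]$. For $|a|\le k$,
\[
\E(\sigma_2Z-a)_+-\E(Z_k-a)_+=\E(\sigma_2Z-k)_+>0 .
\]
For $|a|>k$, we have $\E(Z_k-a)_+=(-a)_+\le\E(\tilde X_T-a)_+$. By \eqref{eq:call}, $Z_k\preceq\tilde X_T$ for large $n$ in the subsequence, so $\mathcal R(Z_k)\le\mathcal R(\sigma Z)$. Letting $k\to\infty$ gives $\mathcal R(\sigma_2Z)\le\mathcal R(\sigma Z)$, a contradiction.

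The claim and \eqref{eq:cov} give $\av{\Delta_t\Delta_t^\circ}\le V^\circ+o(n)$. Hence
\[
V_T=2\av{\Delta_t\Delta_t^\circ}-V^\circ+\av{(\Delta_t-\Delta_t^\circ)^2}\le V^\circ+\av{(\Delta_t-\Delta_t^\circ)^2}+o(n).
\]
Inserting this in \eqref{eq:lag} and using \eqref{eq:exc} yields $J\ge J^\circ-o(n)$.
\end{proof}

The policies in this proof do not depend on $\mathcal R$. The risk measure only fixes the conversion between its own tolerance and $\rho$.

For the CVaR of the uncentered penalty, the mean dominates at order $n$. The next theorem identifies the following term.

\begin{theo}\label{th:cvar}
Fix $\eta\in(0,1)$ and $\mu\in(0,\Lambda]$. Let Assumption~\ref{as:1} hold, and let $\pi_{(0,\mu)}$ be delocalized and have authority. Then, over all policies,
\[
\inf\big\{J+\mu\textstyle\limsup_T\CVaR_\eta(X_T)\big\}=J^\circ+\mu M^\circ+\mu\CVaR_\eta(Z)\sqrt{V^\circ}+o(\sqrt n).
\]
The modulated version of $\pi_{(0,\mu)}$ attains the right side for every fixed $\eta$.
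\end{theo}

\begin{proof}
The upper bound follows from Theorem~\ref{th:mod} and \eqref{eq:gauss}, as $\CVaR_\eta$ is Lipschitz in $\mathcal W_1$. For the lower bound, we may assume $J\le Cn$. We have $\av{\Delta_t\Delta_t^\circ}\ge V^\circ-Cd_T\sqrt{V^\circ}$, so \eqref{eq:cov} gives
\[
\sqrt{V^\circ}\,\big(\sqrt{V^\circ}-Cd_T-\bar\sigma\sqrt n\big)\le o(n).
\]
The bracket is at most $\sqrt{V^\circ}$, and therefore at most $o(\sqrt n)$. By \eqref{eq:call},
\[
\CVaR_\eta(X_T)\ge M_T+\CVaR_\eta(Z)\big(\sqrt{V^\circ}-Cd_T\big)-o(\sqrt n).
\]
By Lemma~\ref{lem:aff}, $J_T+\mu M_T\ge J^\circ+\mu M^\circ+d_T^2/C-o_T(1)$. Add $\mu$ times the previous inequality to this one. The terms in $d_T$ are bounded below by a constant that does not depend on $n$.
\end{proof}

\section{Fleets without Authority}\label{sec:fleet}
In this section, we determine what replaces the predictive variance when authority fails. Matrices refer to one plant, quadratic forms in the fleet state are summed over the plants, and constants may depend on the plant.

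\begin{assum}\label{as:3}
The plant satisfies Assumption~\ref{as:1}, $(A,[B\ D])$ is controllable, $\bar w\in\ran B$, and $QA^kB\ne0$ for some $k\ge0$.
\end{assum}

Let $\mathcal A$ be the set of real sequences $a=(a_k)_{k\ge0}\in\ell^2$ for which there is a bounded sequence of symmetric matrices $Y_k$ with
\begin{equation}\label{eq:cons}
x^\top Y_kx=a_k\,x^\top Qx+(Ax+Bu)^\top Y_{k+1}(Ax+Bu)\qquad\text{for all }x,u\text{ and }k\ge0 .
\end{equation}
These are weightings of future penalties that no input can influence. Write $Y(a)=Y_0$. For example, $a=(1,0,0,\dots)$ belongs to $\mathcal A$, with $Y(a)=Q$.

\begin{lemma}\label{lem:A}
Let Assumption~\ref{as:3} hold. For any stable $F=A-BK$, put $\Psi_j=B^\top(F^j)^\top QF^j[F\ \ B]$ and $\Psi(z)=\sum_j\Psi_jz^j$. Then $Y(a)$ is unique, and $\mathcal A$ is the orthogonal complement of the coefficient sequences of the functions $z^{k+1}\psi(z)$, where $k\ge0$ and $\psi$ is an entry of $\Psi$. The zeros of $\Psi$ in the open unit disc are exactly the energy zeros there. If there are $\nu$ of them, counted with multiplicity, then $\dim\mathcal A=\nu+1$, and all sequences in $\mathcal A$ decay exponentially.
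\end{lemma}

\begin{proof}
Taking $u=-Kx$ in \eqref{eq:cons} forces $Y_k=\sum_ja_{k+j}(F^j)^\top QF^j$. With this choice, \eqref{eq:cons} holds for all $u$ if and only if $B^\top Y_{k+1}[F\ B]=\sum_ja_{k+1+j}\Psi_j$ vanishes. This proves the first claims.

The conditions $B^\top Y[A\ B]=0$ and $B^\top Y[F\ B]=0$ are equivalent, and they imply $A^\top YA=F^\top YF$. For $|z|<1$, the unique solution of $Y=Q+zF^\top YF$ has $B^\top Y[F\ B]=\Psi(z)$. Hence \eqref{eq:zero} is solvable if and only if $\Psi(z)=0$.

The function $\Psi$ is rational and analytic on the closed disc. It is not identically zero, since that would give $QF^jB=0$, and thus $QA^jB=0$, for all $j$. By Beurling's theorem~\cite[Ch.~17]{Ru}, the closed span of the $z^{k+1}\psi$ is $z\,b(z)H^2$, where $b$ is the finite Blaschke product of their common zeros $\Psi(z)=0$. Its complement has dimension $\nu+1$ and consists of rational functions analytic on the closed disc.
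\end{proof}

Let $a^0,\dots,a^\nu$ be an orthonormal basis of $\mathcal A$, and put $\Delta_t(Y)=x_{t+1}^\top Yx_{t+1}-\E_t[x_{t+1}^\top Yx_{t+1}]$. Define
\[
V_*=\limsup_T\sum_{j=0}^\nu\av{\Delta_t(Y(a^j))^2},\qquad J_*(\rho)=\inf\{J:V_*\le\rho\}\quad\text{for one plant}.
\]
This is a sum of predictive variances. Thus \eqref{eq:lag} and the duality argument apply with $Q_\theta=Q+4\lambda\sum_jY(a^j)WY(a^j)$. In particular, at a strictly feasible tolerance, $J_*$ is continuous and is attained by a stabilizing stationary affine policy.

\begin{theo}\label{th:fleet}
Let Assumption~\ref{as:3} hold. Every fleet policy with $J<\infty$ has $\limsup_T\Var X_T\ge V_*$. If some single-plant policy has $J<\infty$ and $V_*<\rho$, then the value $\Jv^{N}$ of \eqref{eq:Jvar} for $N$ plants satisfies
\[
\Jv^N(N\rho)\ge NJ_*(\rho)\quad\text{for all }N,\qquad \lim_{N\to\infty}\Jv^N(N\rho)/N=J_*(\rho).
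\]
If the plant has no energy zero in the open unit disc, then $V_*=V$ and $J_*=\Jp$.
\end{theo}

\begin{proof}
The last claim follows from Lemma~\ref{lem:A}. We prove (a) the lower bounds and (b) the matching upper bound.

(a) We may assume $C'=\sup_T\Var X_T<\infty$. Let $d_{t,k}=(\E_{t+1}-\E_t)c_{t+1+k}$. Since $\bar w\in\ran B$, \eqref{eq:cons} gives
\[
x_s^\top Y_kx_s=a_kc_s+\E_s[x_{s+1}^\top Y_{k+1}x_{s+1}]-N\tr(Y_{k+1}W)
\]
under every policy. Iterate from $s=t+1$ and $k=0$. The series converge in $L^1$, because $a_k$ and $Y_k$ decay exponentially and $\E|x_s|^2=O(s)$ by \eqref{eq:det}. We obtain
\begin{equation}\label{eq:inn}
\Delta_t(Y(a))=\sum_{k\ge0}a_kd_{t,k}\qquad(a\in\mathcal A).
\end{equation}
By Bessel's inequality, for every $L$,
\[
\Big(\sum_j\Delta_t(Y(a^j))^2\Big)^{1/2}\le\Big(\sum_{k\le L}d_{t,k}^2\Big)^{1/2}+C\sum_{k>L}e^{-k/C}|d_{t,k}| .
\]
The martingale increments of each $c_s$ are orthogonal. Hence
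\[
\sum_{k\le L}\av{d_{t,k}^2}\le\frac1T\sum_{s=1}^{T+L}\Var c_s\le(1+L/T)\Var X_{T+L},
\]
and in particular $\av{d_{t,k}^2}\le C'(1+k)$. Apply Minkowski's inequality, let $T\to\infty$, and then let $L\to\infty$. This gives $V_*\le\limsup_T\Var X_T$. The Lagrangian $J+\lambda V_*$ decouples over the plants, so \eqref{eq:lag} at the optimal multiplier gives $\Jv^N(N\rho)\ge NJ_*(\rho)$.

(b) Take a strictly feasible $\rho'<\rho$, and let $u=-Kx+l$ attain $J_*(\rho')$. Applied to every plant, it gives independent stationary states $x_t^{\circ i}=\bar x+y_t^i$. Define the vector
\[
\chi_t=N^{-1/2}\sum_i(\E_{t+1}-\E_t)\big(y^i_{t+1},\ y^i_{t+1}\otimes y^i_{t+1}\big).
\]
The $\chi_t$ are stationary martingale differences whose covariance does not depend on $N$. Each is a normalized i.i.d. sum with finite variance, so $|\chi_t|^2$ is uniformly integrable in $N$. Since $\E_{t+1}c^\circ_{t+1+k}$ equals $\sum_i|\bar x+F^ky_{t+1}^i|_Q^2$ plus a constant, there are exponentially decaying vectors $b_k$ with
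\[
d^\circ_{t,k}=\sqrt N\,b_k^\top\chi_t,\qquad (c^\circ_{t+1}-\E c_{t+1}^\circ)/\sqrt N=\sum_{k\ge0}b_k^\top\chi_{t-k}.
\]
Let $b^*$ be obtained by projecting each coordinate sequence of $b$ onto $\mathcal A$. By orthonormality and \eqref{eq:inn},
\begin{equation}\label{eq:proj}
\Var\sum_kb_k^{*\top}\chi_{t-k}=\sum_j\E\Big(\sum_ka_k^jb_k^\top\chi_t\Big)^2=\frac1N\sum_j\E\Delta_t^\circ(Y(a^j))^2\le\rho'.
\end{equation}

It remains to cancel $b-b^*$. Fix $\epsilon\in(0,1)$. Let $\zeta_t^i$ be independent standard Gaussian dithers, and put
\[
\tilde y^i_{t+1}=F\tilde y_t^i+B\zeta_t^i,\qquad z_t^i=(y_t^i+\epsilon\tilde y_t^i,\ \epsilon\zeta_t^i).
\]
The covariance $\Xi$ of $z_t^i$ is invertible, since $(F,[B\ D])$ is controllable. We use the policy
\[
u_t^i=-Kx_t^i+l+\epsilon\zeta_t^i+N^{-1/2}\Theta_tz_t^i .
\]
Here the matrix $\Theta_t$ is a fixed linear function of finitely many of $\hat\chi_{t-1},\hat\chi_{t-2},\dots$, and $\hat\chi$ is $\chi$ with each coordinate clipped at $\pm N^{1/8}$. As for \eqref{eq:pol}, we may work in steady state, where
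\[
x^i_{t+1}=x_{t+1}^{\circ i}+\epsilon\tilde y_{t+1}^i+e^i_{t+1},\qquad e_{t+1}^i=N^{-1/2}\sum_jF^jB\Theta_{t-j}z_{t-j}^i .
\]

Expand $(c_{t+1}-c^\circ_{t+1})/\sqrt N$. The terms without $e^i$ form a normalized i.i.d. sum with standard deviation $O(\epsilon)$. Since $\|e_t^i\|_4=O(N^{-3/8})$, the term quadratic in $e^i$ is $O(N^{-1/4})$ in $L^2$. The term linear in $e^i$ is
\[
2\sum_j\tr\Big(QF^jB\,\Theta_{t-j}\,\frac1N\sum_iz^i_{t-j}(x_{t+1}^{\circ i}+\epsilon\tilde y_{t+1}^i)^\top\Big).
\]
The empirical mean is within $O(N^{-1/2})$ of $\Xi[F\ B]^\top(F^j)^\top$ in $L^2$, uniformly in $j$, and $\|\Theta_t\|=O(N^{1/8})$. Hence this term equals $2\sum_j\tr(\Psi_j^\top\Theta_{t-j}\Xi)+o(1)$ in $L^2$. By uniform integrability, we may replace $\hat\chi$ by $\chi$ in the last sum at a further cost $o(1)$.

Since $\Xi$ is invertible, a suitable $\Theta$ thereby adds to each coordinate sequence of $b$ any prescribed finite linear combination of the $z^{k+1}\psi(z)$. By Lemma~\ref{lem:A}, we can choose it, independently of $N$, so that the resulting sequence is within $\epsilon$ of $b^*$ in $\ell^2$. Then \eqref{eq:proj} gives $\limsup_N(\Var c_t/N)^{1/2}\le\sqrt{\rho'}+O(\epsilon)$. Also $J/N\to J_*(\rho')+O(\epsilon^2)$, because the correction of each plant vanishes in $L^2$. For small $\epsilon$ and large $N$, the policy is feasible. Let $\epsilon\to0$ and then $\rho'\uparrow\rho$.
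\end{proof}

\section{Examples}\label{sec:ex}
In this section, we evaluate the results by hand for three fleets.

\subsection{Scalar Plants}
Let $A=B=D=Q=1$, $R=90$ and $\bar w=0$, with Gaussian noise. Under $u=-(1-F)x$, each plant has state variance $\Sigma=1/(1-F^2)$ and cost $\Sigma(1+90(1-F)^2)$. Its predictive variance is $4\Sigma-2$, while its true variance is $2\Sigma^2$.

The LQR has $F=0.9$, cost $10N$ and variance about $55.4N$. By Lemma~\ref{lem:suff}(b) and Theorem~\ref{th:mod}, modulation lowers the variance to about $19.1N$, at an extra cost that is bounded in $N$.

For the tolerance $8N$, the predictive problem has $\Sigma=2.5$, and Theorem~\ref{th:var} gives an optimal cost of about $13.93N$. A feasible affine policy must have $\av{\tr\operatorname{Cov}x_{t+1}}\le2N+o_T(1)$, by the Gaussian bound in the proof of Theorem~\ref{th:sharp}. Applying \eqref{eq:lag} to its centered part, with the multiplier $\mu$ that gives $\Sigma=2$, shows that the best affine cost is about $17.44N$.

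\subsection{The Vehicle of~\cite{ZYB}}
This plant has two axes, and its skewed wind enters through $B$. The first axis has
\[
A=\begin{bmatrix}1&0.5\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0.125\\0.5\end{bmatrix},\qquad Q=\operatorname{diag}(1,0.1).
\]
A solution of \eqref{eq:zero} for the plant restricts to one for this axis. There $YB=0$, so $Y$ is a multiple of $aa^\top$ with $a=(4,-1)^\top$. Since $A^\top a=(4,1)^\top$, \eqref{eq:zero} would force $Q_{11}=16Q_{22}$, which is false. Thus there is no energy zero, and Lemma~\ref{lem:suff}(b) applies. For a fleet of these vehicles and any strictly feasible tolerance per vehicle, the value computed in~\cite{ZYB}, multiplied by $N$, is within $O(1)$ of the true variance-constrained optimum. Theorems~\ref{th:univ} and~\ref{th:cvar} apply as well.

\subsection{A Plant with an Energy Zero}
Let $x_{t+1,1}=u_t+\xi_t$ and $x_{t+1,2}=x_{t,1}$, with $Q=\operatorname{diag}(1,q)$ and $q>1$. The whole state is penalized, so there is no transmission zero. However, $-1/q$ is an energy zero. An orthonormal basis of $\mathcal A$ is
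\[
a^0=(1,0,0,\dots),\qquad a^1=\sqrt{1-q^{-2}}\,(0,1,-q^{-1},q^{-2},\dots),
\]
and $Y(a^1)=\operatorname{diag}(\sqrt{q^2-1},0)$. Hence $V_*=q^2V$. With Gaussian noise, the least value of $V$ is $2$ per plant. For $2<\rho<2q^2$, the predictive problem with tolerance $N\rho$ is strictly feasible, but $\Jv^N(N\rho)=\infty$ for every $N$. Thus the authority condition cannot simply be dropped from Theorem~\ref{th:var}.

\section{Conclusion}
We have shown that, in large systems with independent noise sources and authority, the predictive variance is the part of the variability of the penalty that feedback cannot remove at negligible cost. The affine solution of~\cite{ZYB}, with a scalar gain modulation, is then nearly optimal for the true variance constraint. Under delocalization, the same holds for a broad class of risk measures. For fleets satisfying Assumption~\ref{as:3}, the energy zeros describe exactly how the variance-constrained limit changes.

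These results concern fluctuations of order $\sqrt n$ under full state observation. They do not cover large deviations or a common shock that hits all subsystems at full strength. The limit for coupled networks without authority remains open, and so does the limit for risk measures other than the variance in the presence of energy zeros.

\end{document}
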